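# Global Solution for Variational Bayesian Matrix Factorization with Missing Entries: A Sharp Tractability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The global solution of *variational Bayesian matrix factorization* (VBMF) is known when every entry is observed. We study the case of missing entries, in the flat-prior limit and with the rank left for VB to select. For *monotone* missing patterns, which include dropout, staggered adoption and a missing block, we prove that all local minima of the free energy are global for all data *if and only if* the numbers of observations in the rows satisfy one explicit inequality. Under this inequality the problem has a fully polynomial approximation scheme, which extends to tree-shaped patterns. Neither result assumes low rank, incoherence or random sampling. For a single missing block, the inequality is also the exact boundary of tractability: at every fixed proportion that violates it, minimizing the free energy is *NP-hard*. Finally, a proper Wishart hyperprior makes every monotone pattern tractable.

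## 1 Introduction

The *variational Bayesian* (VB) approach to *matrix factorization* (MF) was introduced to predict missing entries [10]. Its free energy is non-convex and is usually minimized by local search, so local minima are a practical concern [9].

Nakajima, Sugiyama and Tomioka [13] removed this difficulty for a fully observed matrix. Their global solution is a reweighted singular value decomposition (SVD), which becomes positive-part James–Stein shrinkage as the priors become flat. Their assumption of column-wise independence was later shown to be unnecessary [12]. Missing entries destroy the reduction to an SVD, and were left as an open problem. Later methods apply the fully observed solution repeatedly to surrogate or imputed matrices [17, 11], without a guarantee of global optimality.

More is known for least-squares MF with missing entries. It is NP-hard in general [7]. It has no spurious local minima when an incoherent low-rank matrix is sampled at random [6], while structured patterns can create exponentially many [18]. These results do not apply to the VB free energy, in which the posterior covariances act as a non-convex regularizer.

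In this paper, we first consider *monotone* patterns, where each column is observed from the first row down to some row. They arise in longitudinal studies and in causal panel data [2]. Suppose that row $i$ of $L$ has $n_i$ observed entries, and put $N_i=n_i-(L-i)$. We show that flat-prior VBMF is free of spurious local minima for all data exactly when

$$\sum_{i=2}^{L}\frac1{N_i(N_i-1)}\le\frac1{N_1}.\tag{1}$$

Under (1), the global minimum can be approximated in polynomial time. We next show that no better algorithm can move this boundary unless P = NP. If $l$ rows are observed in only $m$ of the $M$ columns, (1) reads $l(M-l)\le m(m-l)$, and the problem is NP-hard at every fixed proportion beyond it. To our knowledge, these are the first global optimality results for VBMF with missing entries that hold for arbitrary data.

Our starting point, a row-by-row decomposition, follows the factored likelihood of Anderson [1] and Rubin [15] for an unrestricted Gaussian. Their factors can be optimized separately. In VBMF the rows stay coupled through non-convex terms, and the main work is to control this coupling.

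## 2 Bayesian Matrix Factorization with Missing Entries

This section defines the model, its free energy, and the missing patterns that we study.

### 2.1 Formulation

Let $V=BA^\top+\mathcal E\in\mathbb R^{L\times M}$, where $A\in\mathbb R^{M\times H}$, $B\in\mathbb R^{L\times H}$, and $\mathcal E$ has independent $\mathcal N(0,\sigma^2)$ entries with $\sigma^2$ given. In column $j$ we observe the subvector $v_j$ indexed by $S_j\subset\{1,\dots,L\}$. All norms are Euclidean or Frobenius, and $\|V\|^2=\sum_j\|v_j\|^2$.

The entries of $A$ and $B$ have independent centered Gaussian priors with variances $c_a^2$ and $c_b^2$. After rescaling, $\sigma=c_a=1$, and only $c=c_ac_b/\sigma$ remains. We work in the flat-prior limit $c\to\infty$ of [13, Section 6], except in Corollary 6.

### 2.2 Variational Bayesian Matrix Factorization

The VB posterior minimizes the free energy over products $r(A)r(B)$. Let row $i$ of $B$ have mean $b_i$ and covariance $\Sigma_i$ under $r(B)$. For a set $S$ of rows, let $B_S$ have rows $b_i^\top$ $(i\in S)$, and put

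$$P_S=I+\sum_{i\in S}(b_ib_i^\top+\Sigma_i).$$

The optimal $r(A)$ has independent rows $\mathcal N(P_{S_j}^{-1}B_{S_j}^\top v_j,\;P_{S_j}^{-1})$. Entropy maximization then makes the rows of $B$ independent Gaussians too. Up to a constant, twice the free energy is

$$F(x)=\sum_{j=1}^M\Big(\log\det P_{S_j}-v_j^\top B_{S_j}P_{S_j}^{-1}B_{S_j}^\top v_j\Big)-\sum_{i=1}^L\log\det\Sigma_i,\tag{2}$$

where $x=(b_i,\Sigma_i)_{i\le L}$ and $\Sigma_i\succ0$. The VB prediction of any entry is $\widehat U^{\rm VB}_{ij}=b_i^\top P_{S_j}^{-1}B_{S_j}^\top v_j$. Both $F$ and $\widehat U^{\rm VB}$ are invariant under *rotations* $(b_i,\Sigma_i)\mapsto(Ob_i,O\Sigma_iO^\top)$ by a common orthogonal matrix $O$.

### 2.3 Monotone and Tree Patterns

In a *tree pattern*, the rows are the nodes of a rooted forest, and each $S_j$ is a path starting at a root. Monotone patterns are those whose forest is the single path $1,\dots,L$.

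Let $d_i$ be the number of nodes on the path ending at $i$, and $m_i$ the number of columns that observe exactly this path. We write $\pi=\pi(i)$ for the parent of $i$, and $\sum_c$ for a sum over the children of $i$. Let

$$N_i=n_i-\#\{\text{strict descendants of }i\},\qquad \nu_i=N_i-1 .$$

Then $N_i=m_i+\sum_c\nu_c$.

We assume throughout that $H\ge\max_id_i$, as in the full-rank model $H=L$, and that every $\nu_i>0$. The second assumption is necessary for a VB solution to exist (see the remark after Lemma 2). Define

$$\kappa_i=\frac1{N_i}\ \text{ at a root},\qquad \kappa_i=\kappa_\pi-\frac1{\nu_i}+\frac1{N_i}\ \text{ otherwise},\qquad \kappa=\min_i\kappa_i .$$

Since $N_\pi\ge\nu_i$, induction gives

$$\kappa_i\le 1/N_i,\qquad\kappa_\pi\le1/\nu_i.\tag{3}$$

For a monotone pattern, $\kappa\ge0$ is exactly (1).

## 3 Global Optimality Condition

In this section we derive a certificate of global optimality for tree patterns. A scalar added to a matrix stands for that multiple of $I$, and $e$ denotes the last coordinate vector.

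### 3.1 Row-wise Expression of the Free Energy

Let $B_i$ and $P_i$ denote $B_S$ and $P_S$ for the path ending at $i$. At a root, $B_\pi$ is empty and $P_\pi=I$. Let $C_i=\sum v_jv_j^\top$, summed over the $m_i$ columns ending at $i$. Put

$$U_i=B_iP_i^{-1/2},\qquad K_i=U_iU_i^\top,\qquad \hat P_i=P_\pi+\Sigma_i,\qquad Q_i=P_\pi^{1/2}\hat P_i^{-1}P_\pi^{1/2},$$

$$\hat K_i=U_\pi Q_iU_\pi^\top,\qquad t_i=(1+b_i^\top\hat P_i^{-1}b_i)^{-1/2},\qquad\tau_i=t_i\begin{pmatrix}-B_\pi\hat P_i^{-1}b_i\\1\end{pmatrix}.$$

Then $0\preceq K_i\prec I$ and $0\prec Q_i\prec I$. The Sherman–Morrison formula gives

$$K_i=(\hat K_i\oplus1)-\tau_i\tau_i^\top.\tag{4}$$

The last column of $K_i$ determines $\tau_i$, so $K_i$ also determines $\hat K_i$.

Let $\beta_i(q)=-\nu_i\log q-\log(1-q)+\text{const}$, normalized so that its minimum, at $q=\nu_i/N_i$, is zero. Substitute $m_i=N_i-\sum_c\nu_c$ and $\det P_i=t_i^{-2}\det\hat P_i$ into (2). After dropping a constant that does not depend on the data,

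$$F=\sum_i\big(\psi_i-\operatorname{tr}C_iK_i\big),\qquad\psi_i=\operatorname{tr}\beta_i(Q_i)-N_i\log t_i^2\ \ge0.\tag{5}$$

Thus $F\ge\sum_i\psi_i-\|V\|^2$. On a sublevel set, each $Q_i$ stays away from $0$ and $I$, and each $t_i$ stays away from $0$. Induction from the roots shows that sublevel sets are compact, so a global minimizer exists.

### 3.2 A Certificate

We consider symmetric matrices $\Lambda_i,\Theta_i$ of size $d_i$ and $\Lambda_i'$ of size $d_i-1$. Let $\hat\Lambda_i$ be the leading block of $\Lambda_i$ of size $d_i-1$, and let $Y_i=U_\pi^\top\Lambda_i'U_\pi$. The optimality conditions are

$$\Lambda_i\tau_i=\frac{N_i}{t_i}e,\qquad Q_i(Y_i+N_i)=Y_i+\nu_i,\qquad\hat\Lambda_i(\nu_i+K_\pi\Lambda_i')=\Lambda_i'(N_i+K_\pi\Lambda_i'),\tag{6}$$

$$\Lambda_i=C_i+\Theta_i+\sum_c\Lambda_c'.\tag{7}$$

**Lemma 1** *Let $\kappa\ge0$. If (6) and (7) hold at $x^*$ with all $\Lambda_i,\Lambda_i',\Theta_i\succeq0$, then*

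$$F(x^*)\le\min F+\sum_i\operatorname{tr}\Theta_iK_i^*.$$

The proof uses the convexity of $\operatorname{tr}g(X)$ for convex $g$, and three further standard inequalities [3, 4]. Here $\lambda_h(\cdot)$ denotes eigenvalues in decreasing order.

- *Fischer.* The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Equality holds only if the matrix is block diagonal.
- *Horn.* Let $X,Y\succeq0$, and let $g$ be continuous and nondecreasing with $g(e^u)$ convex in $u$. Then $\operatorname{tr}g(Y^{1/2}XY^{1/2})\le\sum_hg(\lambda_h(X)\lambda_h(Y))$.
- *Fiedler.* For symmetric $X,Y$, we have $\det(X-Y)\ge\min_\varsigma\prod_h(\lambda_h(X)-\lambda_{\varsigma(h)}(Y))$, where $\varsigma$ ranges over permutations.

**Proof:** For $\Lambda=G^\top G$, symmetric $\Delta$ and $\theta>0$, define

$$\mathcal L_\theta(\Lambda;\Delta)=-\theta^{-1}\log\det(I-\theta\,G\Delta G^\top),$$

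with the value $+\infty$ unless $I-\theta G\Delta G^\top\succ0$. Put $\mathcal L_0(\Lambda;\Delta)=\operatorname{tr}\Lambda\Delta$. The definition does not depend on the choice of $G$. Where it is finite, $\mathcal L_\theta$ increases with $\theta$, strictly unless $G\Delta G^\top=0$.

Let $x$ be any point, and put $\Delta_i=K_i-K_i^*$ and $\hat\Delta_i=\hat K_i-\hat K_i^*$. We prove three inequalities for each row:

$$\operatorname{tr}\beta_i(Q_i)-\operatorname{tr}\beta_i(Q_i^*)+\mathcal L_{\kappa_\pi}(\Lambda_i';\Delta_\pi)\ \ge\ \mathcal L_{\kappa_i}(\hat\Lambda_i;\hat\Delta_i),\tag{8}$$

$$-N_i\log(t_i/t_i^*)^2+\mathcal L_{\kappa_i}(\hat\Lambda_i;\hat\Delta_i)\ \ge\ \mathcal L_{\kappa_i}(\Lambda_i;\Delta_i),\tag{9}$$

$$\mathcal L_{\kappa_i}(\Lambda_i;\Delta_i)\ \ge\ \operatorname{tr}(C_i+\Theta_i)\Delta_i+\sum_c\mathcal L_{\kappa_i}(\Lambda_c';\Delta_i).\tag{10}$$

Terms with empty matrices are zero. Given these inequalities, induction from the roots shows that all terms are finite. Summing over the rows cancels every $\mathcal L$ and leaves

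$$F(x)-F(x^*)\ge\sum_i\operatorname{tr}\Theta_i\Delta_i\ge-\sum_i\operatorname{tr}\Theta_iK_i^*,$$

which is the claim. Below we omit the index $i$ where possible.

*Proof of (8), scalar part.* At a root, (6) gives $Q^*=\nu/N$, so (8) just says $\beta\ge0$. Otherwise $\kappa_\pi>\kappa_i\ge0$, and we put $n=1/\kappa_\pi$. For $y\ge0$ let

$$k(y)=\frac y{y+n},\qquad q(y)=\frac{y+\nu}{y+N}.$$

The product $k(y)q(y)$ increases from $0$ to $1$, so we can define $g$ on $[0,1)$ by

$$g\big(k(y)q(y)\big)=-n\log(1-k(y))+\beta(q(y)).$$

The functions $-n\log(1-k)$ and $\beta(q)$ are convex in $\log k$ and $\log q$. In these variables both have slope $y$ at $k(y)$ and $q(y)$. Consequently

$$g(kq)\le-n\log(1-k)+\beta(q)\qquad(0\le k<1,\ 0<q<1).\tag{11}$$

Moreover $g(0)=0$, the function $g(e^u)$ is convex and increasing, and

$$g'\big(k(y)q(y)\big)=\frac{(y+n)(y+N)}{y+\nu}.$$

Put $\rho=d\log g'/dy$. Then $dg/dy=1-y\rho>0$. With the concave function $f(u)=u/(1+uy)$,

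$$\rho=f(\kappa_\pi)+f(1/N)-f(1/\nu)\ \ge\ f(\kappa_i).$$

Indeed, $\kappa_\pi+1/N=\kappa_i+1/\nu$, and both $\kappa_\pi$ and $1/N$ lie in $[\kappa_i,1/\nu]$ by (3). The last display says $\rho\ge\kappa_i(1-y\rho)$, that is,

$$g''\ge\kappa_i\,(g')^2.\tag{12}$$

*Proof of (8), matrix part.* We may assume that the left side is finite. Put

$$G=\Lambda'^{1/2},\quad Z=GK_\pi^*G,\quad E=(Z+n)^{-1/2}G,\quad W=EU_\pi,\quad X=WQW^\top=E\hat KE^\top.$$

Finiteness means $WW^\top\prec I$, and

$$\mathcal L_{\kappa_\pi}(\Lambda';\Delta_\pi)=-n\log\det(I-WW^\top)+n\log\det(I-W^*W^{*\top}).$$

Horn's inequality for $W^\top W$ and $Q$, followed by (11), gives

$$\operatorname{tr}g(X)\le-n\log\det(I-WW^\top)+\operatorname{tr}\beta(Q).$$

Equality holds at $x^*$. There $Q^*=q(Y)$, $W^*W^{*\top}=k(Z)$ and $X^*=k(Z)q(Z)$, and $Y$ and $Z$ have the same nonzero eigenvalues. Hence the left side of (8) is at least $\operatorname{tr}g(X)-\operatorname{tr}g(X^*)$.

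The last equation of (6) gives

$$\hat\Lambda=G(Z+N)(Z+\nu)^{-1}G=E^\top g'(X^*)E.\tag{13}$$

It therefore remains to show that

$$\operatorname{tr}g(X)-\operatorname{tr}g(X^*)\ge\mathcal L_{\kappa_i}(g'(X^*);X-X^*).$$

For $\kappa_i=0$ this is the convexity of $g$. For $\kappa_i>0$, (12) says that $e^{-\kappa_ig}$ is concave, so

$$e^{-\kappa_i(g(s)-g(s^*))}\le1-\kappa_ig'(s^*)(s-s^*)\qquad(0\le s,s^*<1).$$

Letting $s\to1$ shows that $J=X^*+(\kappa_ig'(X^*))^{-1}\succeq I\succ X$. Fiedler's inequality and the same scalar bound now give

$$\det(\kappa_ig'(X^*))\det(J-X)\ \ge\ e^{-\kappa_i(\operatorname{tr}g(X)-\operatorname{tr}g(X^*))},$$

which is the required inequality.

*Proof of (9).* Write $\tau^*=(\hat\tau^*;t^*)$, and take

$$G=\begin{pmatrix}\hat\Lambda^{1/2}&-\hat\Lambda^{1/2}\hat\tau^*/t^*\\0&\sqrt N/t^*\end{pmatrix}.$$

Then $G\tau^*=\sqrt Ne$. The first equation of (6) shows that $G^\top G=\Lambda$, by testing on $\tau^*$ and the first $d-1$ coordinate vectors. Put $z=G\tau$, $r=t/t^*$ and $D=I-\kappa_i\hat\Lambda^{1/2}\hat\Delta\hat\Lambda^{1/2}$, where we may assume $D\succ0$. By (4),

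$$I-\kappa_iG\Delta G^\top=\big(D\oplus(1-\kappa_iN)\big)+\kappa_izz^\top,\qquad e^\top z=\sqrt N\,r.$$

Since $0\le\kappa_iN\le1$, this matrix is positive definite. Its determinant is at least

$$(1-\kappa_iN+\kappa_iNr^2)\det D\ \ge\ r^{2\kappa_iN}\det D$$

by the weighted arithmetic–geometric mean inequality. This proves (9) for $\kappa_i>0$. The case $\kappa_i=0$ follows by taking the limit.

*Proof of (10).* Factor $\Lambda$ by stacking the square roots of the summands in (7). Apply Fischer's inequality, and use $\mathcal L_{\kappa_i}\ge\mathcal L_0$ for the summand $C_i+\Theta_i$. ∎

### 3.3 Construction of the Multipliers

Write $K=(K_i)_i$, and let

$$\mathcal D=\{K:\ 0\prec K_i\prec K_\pi\oplus1\text{ for all }i\}.$$

A point $x$ has $K(x)\in\mathcal D$ exactly when every $B_i$ has full row rank. Call $x$ *tight* if each $Q_i$ acts as $\nu_i/N_i$ on $\ker U_\pi$. Equivalently,

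$$P_\pi\xi=\nu_i\Sigma_i\xi\qquad\text{for all }\xi\in\ker B_\pi.\tag{14}$$

**Lemma 2**

*(a) Every local minimizer of $\sum_i\psi_i$ plus a function of $K$ is tight.*

*(b) If $x$ is tight and $K(x')=K(x)$, then $F(x')\ge F(x)$, with equality exactly when $x'$ is tight.*

*(c) For a monotone pattern, tight points with the same $K$ differ by a rotation.*

*(d) Every $K\in\mathcal D$ is attained at a tight point. Near any such point, the tight point can be chosen continuously in $K$.*

**Proof:** (a) Let $\xi\in\ker B_\pi$ and $G=I+u\xi\eta^\top$, with $u$ small. Change $\Sigma_i$ so that $\hat P_i$ becomes $G^\top\hat P_iG$. Replace $b_k$ by $G^\top b_k$ at $i$ and its descendants, and $\Sigma_k$ by $G^\top\Sigma_kG$ at its strict descendants. Since $B_\pi G=B_\pi$, this preserves $K$ and every term of $\sum_k\psi_k$ except

$$\operatorname{tr}\beta_i(Q_i)=N_i\log\det\hat P_i-\log\det(\hat P_i-P_\pi)+\text{const}.$$

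Its derivative at $u=0$ is $2\eta^\top(N_i-\Sigma_i^{-1}\hat P_i)\xi$. This vanishes for all $\eta$, which is (14).

(b) The compression of $Q_i$ to the row space of $U_\pi$ is determined by $U_\pi$ and $\hat K_i$. Its eigenvalues depend only on $K_\pi$ and $\hat K_i$. By Fischer's inequality, $\operatorname{tr}\beta_i(Q_i)$ is at least the corresponding trace for this compression, with equality exactly under (14). The $t_i$ are determined by $K$.

(c) Suppose that the two points agree in the rows before $i$, and that the covariances of these rows act as scalars on $\mathcal Z=\ker B_{i-1}$. Tightness and $\hat K_i$ determine $Q_i$, so the points have the same $\Sigma_i$. By (14), it too acts as a scalar on $\mathcal Z$. Since they have the same $\tau_i$, the two means $b_i$ have equal components in $\mathcal Z^\perp$ and components of equal length in $\mathcal Z$. An orthogonal map of $\mathcal Z$ matches them and fixes $\Sigma_i$ and all earlier rows. As $\ker B_i\subset\mathcal Z$, the induction continues.

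(d) Proceed from the roots. For $K\in\mathcal D$ we have $0\prec\hat K_i\prec K_\pi$, so tightness determines an admissible $Q_i$, and hence $\Sigma_i$. Write $\tau_i=t_i(-w;1)$ and $z=\hat P_i^{-1/2}b_i$. We must solve

$$B_\pi\hat P_i^{-1/2}z=w,\qquad\|z\|^2=t_i^{-2}-1.$$

The shortest solution of the first equation has squared length $w^\top\hat K_i^{-1}w$. This is less than $t_i^{-2}-1$ because $K_i\succ0$. Since $H\ge d_i$, we can add a kernel vector of the required length. The kernel has constant dimension, so this vector can be chosen continuously near any given choice. ∎

The computation in (a) is valid for any sign of $\nu_i$. Since $\ker B_\pi\ne\{0\}$, it shows that (2) has no local minimum if some $\nu_i\le0$.

At a tight point with $K\in\mathcal D$,

$$\psi_i=N_i\log\det K_\pi-\nu_i\log\det\hat K_i-\log\det(K_\pi-\hat K_i)-N_i\log t_i^2+\text{const}.\tag{15}$$

This is a smooth function of $(K_\pi,K_i)$. Let $\Phi(K)$ be the sum of these functions.

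**Lemma 3** *At a tight point with $K\in\mathcal D$, put*

$$\Lambda_i=\nabla_{K_i}\psi_i,\qquad\Lambda_i'=-\nabla_{K_\pi}\psi_i,\qquad\Theta_i=\nabla_{K_i}\Phi-C_i.$$

*Then (6) and (7) hold, and*

$$\Lambda_i'\succeq\frac{\nu_i}{N_i}\hat\Lambda_i,\qquad\sum_i\operatorname{tr}(C_i+\Theta_i)K_i=\sum_i(e^\top\Lambda_ie-N_i).\tag{16}$$

*In particular, if every $\Theta_i\succeq0$, then every $\Lambda_i,\Lambda_i'\succeq0$.*

**Proof:** Equation (7) is the chain rule. Differentiating (15) in the coordinates $(\hat K_i,\tau_i)$ gives $\Lambda\tau=(N/t)e$ and

$$\hat\Lambda=(K_\pi-\hat K)^{-1}-\nu\hat K^{-1},\qquad\Lambda'=(K_\pi-\hat K)^{-1}-NK_\pi^{-1}.$$

With $\bar Y=K_\pi^{1/2}\Lambda'K_\pi^{1/2}$, it follows that $\bar Y+\nu\succ0$ and

$$K_\pi^{-1/2}\hat KK_\pi^{-1/2}=\frac{\bar Y+\nu}{\bar Y+N},\qquad K_\pi^{1/2}\hat\Lambda K_\pi^{1/2}=\frac{\bar Y(\bar Y+N)}{\bar Y+\nu}.$$

Together with tightness, these identities give the rest of (6). They also give

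$$K_\pi^{1/2}\Big(\Lambda'-\frac\nu N\hat\Lambda\Big)K_\pi^{1/2}=\frac{\bar Y^2}{N(\bar Y+\nu)}\succeq0,\qquad\operatorname{tr}\hat\Lambda\hat K=\operatorname{tr}\Lambda'K_\pi.$$

By (4), $\operatorname{tr}\Lambda_iK_i=\operatorname{tr}\Lambda_i'K_\pi+e^\top\Lambda_ie-N_i$. Summing over $i$ completes (16). The last assertion follows from (7) and (16) by induction from the leaves. ∎

## 4 Global Optimal Solution of VBMF

We first determine when local search can be trapped at a local minimum.

**Theorem 4** *Consider a monotone pattern with $H\ge L$ and all $N_i\ge2$.*

*(i) If (1) holds, then for all data every local minimum of $F$ is global.*

*(ii) If (1) holds strictly and the complete columns span $\mathbb R^L$, then the minimizer is unique up to rotation. In particular, $\widehat U^{\rm VB}$ is unique, including its missing entries.*

*(iii) If (1) fails, then for some data $F$ has a local minimum that is not global.*

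**Proof:** (i) Let $x^*$ be a local minimizer. It is tight by Lemma 2(a). Since VB prunes components, $K^*$ need not lie in $\mathcal D$, so we approach it from inside.

Choose a compact neighborhood of the rotation orbit of $x^*$ on which $F\ge F(x^*)$. For $\mu>0$, let $x^\mu$ minimize

$$F+\sum_i\|K_i-K_i^*\|^2-\mu\sum_i\log\det K_i$$

over this neighborhood. The last term is nonnegative, and it is finite on a dense set because $H\ge L$. Hence every limit point of $x^\mu$ as $\mu\to0$ has $K=K^*$ and $F=F(x^*)$. By Lemma 2(b,c), it is a rotation of $x^*$. After passing to a subsequence and rotating $x^*$, we may assume $x^\mu\to x^*$.

For small $\mu$, the point $x^\mu$ is therefore an interior minimizer. By Lemma 2(a,d), it is tight and $K^\mu$ is a stationary point in $\mathcal D$. The multipliers of Lemma 3 thus satisfy

$$\Theta_i^\mu=\mu(K_i^\mu)^{-1}-2(K_i^\mu-K_i^*)\succeq-o(1),\qquad\operatorname{tr}\Theta_i^\mu K_i^\mu\to0.$$

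We claim that the multipliers stay bounded. By (7), (16) and backward induction, all $\Lambda_i,\Lambda_i'\succeq-o(1)$. The trace identity in (16) then bounds every $e^\top\Lambda_ie$, and in particular the scalar $\Lambda_1$. If $\Lambda_i$ is bounded, then

$$\frac{\nu_{i+1}}{N_{i+1}}\hat\Lambda_{i+1}\preceq\Lambda_{i+1}'\preceq\Lambda_i+o(1)$$

bounds $\Lambda_{i+1}'$ and the remaining diagonal entries of $\Lambda_{i+1}$. Since $\Lambda_{i+1}\succeq-o(1)$, it is bounded as well. This proves the claim.

A subsequence converges to positive semidefinite multipliers that satisfy (6) and (7) at $x^*$, with $\operatorname{tr}\Theta_iK_i^*=0$. Lemma 1 shows that $x^*$ is a global minimizer.

(ii) Take these multipliers at a global minimizer. Since $C_L\succ0$, (7) and (13) show by backward induction that every $\Lambda_i\succ0$.

Fix $i$. In the proof of Lemma 1, after applying (9) at row $i$, replace $\kappa_k$ by $\kappa_k-\kappa$ for all $k\ge i$. The remaining steps are still valid. Since $\kappa>0$ and $\Lambda_i\succ0$, the replacement gives a strict inequality unless $\Delta_i=0$. Thus all global minimizers have the same $K$, and Lemma 2(a,c) applies.

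(iii) Let the only nonzero observation be a number $v$ in the first row of a complete column. Then $F=\sum_i\psi_i-v^2\,b_1^\top P_L^{-1}b_1$. Put

$$\lambda(y)=(y+N_1)\prod_{i=2}^L\frac{y+N_i}{y+\nu_i}.$$

Let $x^0$ have all $b_i=0$ and $Q_i=\nu_i/N_i$, so that $F(x^0)=0$. We always have

$$F\ge N_1\log(1+b_1^\top\hat P_1^{-1}b_1)-v^2\,b_1^\top P_L^{-1}b_1,$$

and $N_1P_L=\lambda(0)\hat P_1$ at $x^0$. So $x^0$ is a local minimum whenever $v^2<\lambda(0)$.

Now define $x(y)$ by modifying $x^0$ as follows. Take $b_1$ along the first axis with $K_1=y/(y+N_1)$. For $i\ge2$, change the first diagonal entry of $Q_i$ to $(y+\nu_i)/(y+N_i)$. Then $s(y)=b_1^\top P_L^{-1}b_1=y/\lambda(y)$ is strictly increasing. The slope computation before (11) gives $d\sum_i\psi_i=y\,d\log s$, so

$$F(x(y))=\int_0^y(\lambda(u)-v^2)\,s'(u)\,du.$$

Since $(\log\lambda)'(0)=\kappa<0$, the integral is negative for some small $y$ and some $v^2$ slightly below $\lambda(0)$. ∎

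Absence of spurious minima does not by itself bound the running time. The next theorem does so, and it covers all tree patterns.

**Theorem 5** *For a tree pattern with $\kappa\ge0$ and any $\varepsilon\in(0,1]$, a point with $F\le\min F+\varepsilon$ can be computed, together with a certificate of this bound, in a number of arithmetic operations polynomial in $L,M,H,\|V\|$ and $1/\varepsilon$.*

**Proof:** Write $K_i=T_iT_i^\top$ with $T_i$ the lower triangular Cholesky factor, and put $\Gamma_i=(T_\pi\oplus1)^{-1}T_i$. In these coordinates $\mathcal D$ is convex: each $\Gamma_i$ is lower triangular with positive diagonal, and $\Gamma_i\Gamma_i^\top\prec I$.

Let $\bar Q=T_\pi^{-1}\hat K_iT_\pi^{-\top}$. By (4), $\Gamma_i\Gamma_i^\top=(\bar Q\oplus1)-zz^\top$ for a vector $z$ with last entry $t_i$. Hence $\det(I-\Gamma_i\Gamma_i^\top)=t_i^2\det(I-\bar Q)$. Also, $t_i^2\det\bar Q$ is the leading minor of $\Gamma_i\Gamma_i^\top$ of order $d_i-1$ minus its determinant. Therefore

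$$\psi_i=-\nu_i\sum_{h<d_i}\log(\Gamma_i)_{hh}^2-\nu_i\log\big(1-(\Gamma_i)_{d_id_i}^2\big)-\log\det(I-\Gamma_i\Gamma_i^\top)+\text{const},$$

which is convex in $\Gamma_i$.

Let $\mu=\varepsilon/(2L^2)$, and put

$$\Psi=\Phi-\mu\sum_i\log\det K_i,\qquad R=\sum_i\operatorname{tr}C_iK_i,\qquad F_\mu=\Psi-R.$$

Each $T_i$ is a product of at most $L$ triangular contractions $\Gamma_k\oplus I$. It follows that $\Psi$ is a convex barrier for the domain, and that $\nabla R$ is Lipschitz with constant $\ell=4L(1+\|V\|^2)$.

Start from $\Gamma_i=I/2$, and repeat the convex step

$$\Gamma^+=\arg\min_{\Gamma'}\ \Psi(\Gamma')-\langle\nabla R(\Gamma),\Gamma'\rangle+\ell\|\Gamma'-\Gamma\|^2.$$

Each step lowers $F_\mu$ by at least $\frac\ell2\|\Gamma^+-\Gamma\|^2$, and $\|\nabla F_\mu(\Gamma^+)\|\le3\ell\|\Gamma^+-\Gamma\|$. Initially $F_\mu=O(ML^2)$, and always $F_\mu\ge-\|V\|^2$. So within $O(\ell L(ML^2+\|V\|^2)/\mu^2)$ steps we reach a point with

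$$\|\nabla_\Gamma F_\mu\|\le\mu/\sqrt L.$$

The same count holds if each step is solved only to gradient norm $\mu/(2\sqrt L)$, without increasing its objective. That objective is strongly convex, and is self-concordant after division by $\mu$. Newton's method therefore solves each step in polynomially many operations [14].

It remains to certify the final point. Let $E_i=\nabla_{K_i}F_\mu$. Perturb $K_i$ alone in the direction $T_iST_i^\top$, where $S=S_0+S_0^\top$ and $S_0$ is lower triangular. Then $\Gamma_i$ moves by $\Gamma_iS_0$, and each child $\Gamma_c$ moves by $-(S_0\oplus0)\Gamma_c$. The total norm of this motion is at most $\sqrt L\|S\|$, so $\|T_i^\top E_iT_i\|\le\mu$.

The matrices $\Theta_i=\mu K_i^{-1}+E_i$ of Lemma 3 thus satisfy $0\preceq T_i^\top\Theta_iT_i\preceq2\mu$. Construct a tight point by Lemma 2(d). By Lemmas 1 and 3, its optimality gap is at most $2\mu\sum_id_i\le\varepsilon$. ∎

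Condition (1) can always be met by using a proper prior. Let the rows of $B$ be independent $\mathcal N(0,\Xi^{-1})$ given $\Xi$, where $\Xi$ is Wishart with scale $I_H$ and $\alpha$ degrees of freedom. This is a centered version of the hyperprior in [16], with its scale fixed in the units $\sigma=c_a=1$.

**Corollary 6** *Let $H\ge L$, and let $\alpha\ge\max(H,\sqrt{LM})$ be an integer. For every monotone pattern and all data, every local minimum of the free energy over $r(A)r(B)r(\Xi)$ is global, and the conclusion of Theorem 5 holds.*

**Proof:** Minimizing over $r(\Xi)$ adds $(\alpha+L)\log\det P_L$ and a constant to (2). This is the same as appending $\alpha+L$ complete columns of zeros. Then $N_i=n_i+\alpha+i$, and

$$\kappa\ge\frac1{M+\alpha+1}-\frac1{\alpha+1}+\frac1{\alpha+L}.$$

The right side is nonnegative because $(\alpha+1)^2\ge(L-1)M$. ∎

## 5 Hardness beyond the Threshold

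Suppose that the last $l$ rows are observed in $m$ columns and the other rows are complete. The sum defining $\kappa$ telescopes to

$$\kappa=\frac1{M-l}-\frac l{m(m-l)}.\tag{17}$$

**Theorem 7** *Fix integers $M_0>m_0>l_0\ge1$. For $p\ge1$, consider the pattern with one missing block given by $(M,m,l)=p(M_0,m_0,l_0)$ and $L=H=p+l$.*

*If $l_0(M_0-l_0)\le m_0(m_0-l_0)$, Theorem 5 applies. Otherwise, there is a constant $C$ such that computing $\min F$ to within $p^{-C}$ is NP-hard, even for data whose entries have size $O(\sqrt p)$ and $O(\log p)$ bits.*

**Proof:** The first claim follows from (17). For the second, we reduce from the maximum cut problem on $p$ vertices [5]. Put $N=M_0-l_0$ and $\nu=m_0-l_0$, so that $Nl_0>\nu m_0$. Let $\beta(q)=-\nu\log q-l_0\log(1-q)$, shifted to have minimum zero, and let

$$\varphi(z)=\max_{0<q<1}\,(zq-\beta(q)).$$

Then $\varphi(0)=0$, $0<\varphi'<1$, and $\varphi''(z)=1/\beta''(q)>0$ at $z=\beta'(q)$. In particular, $\varphi'(0)=\nu/m_0$ and $\varphi''(0)=\nu l_0/m_0^3$.

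*Step 1: reduction to one matrix.* Put zeros in the observed part of the last $l$ rows. Given $p\times p$ matrices $J,W\succ0$, fill the first $p$ rows so that $\sum_jv_jv_j^\top$, restricted to these rows, equals $pJ$ over the complete columns and $pJ^{1/2}WJ^{1/2}$ over the others. Both groups have at least $p$ columns, so this is possible.

In (2), it is optimal to set the last $l$ means to zero, since this decreases $P_L$. By concavity of $\log\det$, it is also optimal to make the $\Sigma_i$ equal within each of the two groups of rows. Put $R=I+\sum_{i\le p}\Sigma_i$ and $Q=P_p^{1/2}P_L^{-1}P_p^{1/2}$. Since $\det P_p=\det R/\det(I-K_p)$, the quantity $F/p$ is a data-independent function of $R$ plus

$$-N\log\det(I-K_p)-\operatorname{tr}J^{1/2}WJ^{1/2}K_p+\operatorname{tr}\beta(Q)-\operatorname{tr}U_p^\top JU_pQ.$$

The matrices $R$, $K_p$ and $Q$ can be chosen independently. Minimize over $R$ and $Q$, and put $Z=J^{1/2}K_pJ^{1/2}$. This gives

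$$\min F=p\min_{0\preceq Z\prec J}\mathcal H(Z),\qquad\mathcal H(Z)=-N\log\det(I-J^{-1}Z)-\operatorname{tr}WZ-\operatorname{tr}\varphi(Z).$$

There is no additive constant, because (5) and the preceding display both have minimum zero for zero data.

*Step 2: a double well.* Let $h_a(z)=-N\log(1-z/a)-\varphi(z)$ and $w(a)=\inf_{0<z<a}h_a(z)/z$. The function $w$ is continuous, and it is positive for $a<N$. At $a=Nm_0/\nu$ we have

$$h_a'(0)=0,\qquad h_a''(0)=\frac{\nu(\nu m_0-Nl_0)}{Nm_0^3}<0,$$

so $w(a)<0$ there. We can therefore fix a rational $a$, slightly below the first zero of $w$, with $0<w(a)<h_a'(0)$. Put $w=w(a)$ and $h(z)=h_a(z)-wz$. Then $h\ge0$, $h(0)=0$, $h'(0)>0$, and $h$ has a smallest positive zero $z_*<a$.

At $z=\beta'(q)$, the sign of $h''(z)$ is that of $\chi(q)-a$, where $\chi=\sqrt{N\beta''}+\beta'$. With $r=q/(1-q)$,

$$\frac{\chi'}{\beta''}=1+\sqrt N\,\frac{l_0r^3-\nu}{(l_0r^2+\nu)^{3/2}},$$

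which is strictly increasing in $r$. So once $\chi$ starts to increase, it keeps increasing. On $(0,z_*)$, $h''$ takes a negative value and later a positive one, and hence it stays positive from then on. Thus $h''(z_*)>0$, and $0$ and $z_*$ are the only zeros of $h$.

*Step 3: reduction to projections.* Let $D=\operatorname{diag}(1,\dots,p)$. Let $E_{ik}=|i-k|$ if $\{i,k\}$ is an edge, and $E_{ik}=0$ otherwise. Define the positive constants

$$u_0=\frac1a,\qquad u_1=\frac1{a-z_*},\qquad\omega=u_1-u_0,\qquad\gamma=\frac{N\omega^2\varphi''(z_*)}{2h''(z_*)}.$$

For small $\delta,\eta>0$, take

$$J=a+\delta D,\qquad W=w-\delta Nu_0u_1D+\delta^2E',\qquad z_*E'=(Nu_0\omega-\gamma)D^2+\gamma\eta E.$$

Below, $O_p(\cdot)$ hides factors polynomial in $p$, and $\delta$ is less than a suitable inverse polynomial.

At a minimizer $Z$, differentiation along the ray through $Z$ gives

$$N\operatorname{tr}(J-Z)^{-1}Z=\operatorname{tr}(W+\varphi'(Z))Z=O(p).$$

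So $(J-Z)^{-1}=O_p(1)$, and we may expand in $\delta$:

$$\mathcal H(Z)=\operatorname{tr}h(Z)-\delta\operatorname{tr}Df(Z)+\delta^2\mathcal H_2(Z)+O_p(\delta^3),$$

where

$$f(z)=Nu_0z\Big(\frac1{a-z}-u_1\Big),\qquad\mathcal H_2(Z)=\frac N2\operatorname{tr}\big[(D(a-Z)^{-1})^2-u_0^2D^2\big]-\operatorname{tr}E'Z.$$

Note that $f(0)=f(z_*)=0$ and $f'(z_*)=Nu_1\omega$.

Let $\Pi$ be the spectral projection of $Z$ for eigenvalues at least $z_*/2$. Write $Z=z_*\Pi+X_1+X_0$, where $X_1$ acts on the range of $\Pi$ and $X_0\succeq0$ acts on its kernel. By Step 2 and $\mathcal H(Z)\le\mathcal H(0)=0$,

$$\|X_1\|^2+\operatorname{tr}X_0\le O_p(\delta)\big(\|X_1\|+\operatorname{tr}X_0\big)+O_p(\delta^2).$$

Hence $X_1=O_p(\delta)$ and $X_0=O_p(\delta^2)$. For all matrices of this form,

$$\mathcal H(Z)=h'(0)\operatorname{tr}X_0+\tfrac12h''(z_*)\|X_1\|^2-\delta Nu_1\omega\operatorname{tr}DX_1+\delta^2\mathcal H_2(z_*\Pi)+O_p(\delta^3),$$

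and

$$\mathcal H_2(z_*\Pi)=\tfrac12N\omega^2\operatorname{tr}(\Pi D)^2+\gamma\operatorname{tr}\Pi(D^2-\eta E).$$

The displayed terms are minimized by $X_0=0$ and $X_1=\delta Nu_1\omega\,\Pi D\Pi/h''(z_*)$, which is feasible for every projection $\Pi$. Since $h''(z_*)=Nu_1^2-\varphi''(z_*)$, the total coefficient of $\delta^2\operatorname{tr}(\Pi D)^2$ becomes $-\gamma$. Therefore

$$\min\mathcal H=\gamma\delta^2\min_\Pi\mathcal G(\Pi)+O_p(\delta^3),\qquad\mathcal G(\Pi)=\sum_{i<k}\Big[(i-k)^2\Pi_{ik}^2-2\eta E_{ik}\Pi_{ik}\Big],$$

where $\Pi$ ranges over orthogonal projections of every rank.

*Step 4: reduction to cuts.* A minimizer has $\mathcal G\le0$, so its off-diagonal entries are $O_p(\eta)$. From $\Pi^2=\Pi$ we obtain

$$\Pi_{ii}(1-\Pi_{ii})=O_p(\eta^2),\qquad\Pi_{ik}(1-\Pi_{ii}-\Pi_{kk})=O_p(\eta^2)\quad(i\ne k).$$

Rounding the diagonal thus defines a cut, and $\Pi_{ik}=O_p(\eta^2)$ when $i\ne k$ lie on the same side. Each cut edge contributes at least $-\eta^2$ to $\mathcal G$, and every other pair contributes at least $-O_p(\eta^3)$.

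Conversely, given a cut, consider the linear map from one side to the other with entries $\eta/|i-k|$ on the cut edges. The projection onto its graph attains these contributions up to $O_p(\eta^3)$. Hence

$$\min F=-p\gamma\delta^2\big(\eta^2\,\mathrm{MaxCut}+O_p(\eta^3)+O_p(\delta)\big).$$

Choose first $\eta$ and then $\delta$ as sufficiently small inverse polynomials. An inverse-polynomial approximation of $\min F$ then determines the maximum cut.

Finally, $w$ and $z_*$ are fixed constants, computable to inverse-polynomial accuracy by a one-dimensional grid search. Changing the $C_i$ changes $\min F$ by at most the sum of the trace norms of the changes, since $0\preceq K_i\prec I$. So the data can be rounded to $O(\log p)$ bits. ∎

Any tree pattern in which all rows are observed satisfies $\kappa\ge0$ once each column is repeated $4LM$ times. Without the tree structure, repetition does not help.

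**Theorem 8** *Let $r\ge1$ be any polynomially bounded number of repetitions, and let $H=L$. Approximating the minimum of (2) to inverse-polynomial accuracy is NP-hard, even if every $S_j$ has at most two elements and occurs at least $r$ times.*

**Proof:** Take a graph on $p=L$ vertices and a large even number $m\ge p$. For each vertex $i$, create $rm$ columns that observe only row $i$, half with value $2$ and half with value $0$. For each edge $\{i,k\}$, create $r$ columns that observe $(\eta,-\eta)$ in these two rows, with $\eta\le1$.

Put $s_i=b_i^\top(I+\Sigma_i)^{-1}b_i$, and let $\beta$ be as in Section 3.1 with $\nu=rm-1$. Up to an explicit constant, $F/r$ is the sum of the vertex terms

$$m\Big(\log\frac{1+s_i}2+\frac{1-s_i}{1+s_i}\Big)+\frac1r\operatorname{tr}\beta\big((I+\Sigma_i)^{-1}\big)\ \ge0$$

and the edge terms

$$\log\det P_{\{i,k\}}-\eta^2(b_i-b_k)^\top P_{\{i,k\}}^{-1}(b_i-b_k)\ \ge-2.$$

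The vertex terms vanish when $s_i=1$ and $\Sigma_i=I/\nu$, whatever the directions of the $b_i$. Each edge term is then $O(1)$. At a minimizer, the vertex terms are therefore $O(p^2)$, which forces $\Sigma_i$ and $\|b_i\|-1$ to be $O_p(m^{-1/2})$.

Up to this error, the problem is to choose unit vectors that minimize the sum over the edges of

$$f(\theta)=\log(3+\sin^2\theta)-2\eta^2\,\frac{1-\cos\theta}{2-\cos\theta},$$

where $\theta$ is the angle between the two endpoints. With $\vartheta=\min(\theta,\pi-\theta)$ and absolute constants $c_1,c_2>0$,

$$f(\theta)-\log3+\frac{4\eta^2}3\cdot\frac\theta\pi\ \ge\ c_1\vartheta^2-c_2\eta^2\vartheta\ \ge\ -O(\eta^4).$$

The left side vanishes at $\theta=0$ and $\theta=\pi$. A random hyperplane cuts an edge with probability $\theta/\pi$ [8], so $\sum\theta/\pi\le\mathrm{MaxCut}$, with equality for an antipodal configuration. Thus $\min F/r$ is an explicit constant minus $\frac43\eta^2\,\mathrm{MaxCut}$, up to $O_p(\eta^4+m^{-1/2})$. Choose $1/\eta$ and then $m$ as sufficiently large polynomials. ∎

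## 6 Examples

*No missing entries.* For $L<M$ we have $\kappa=1/M>0$. As in Step 1 of Theorem 7, the problem reduces to minimizing $-M\log\det(I-K)-\operatorname{tr}VV^\top K$ over $0\preceq K\prec I$, with $\widehat U^{\rm VB}=KV$. Each singular value $\gamma_h$ of $V$ is multiplied by $\max(0,1-M/\gamma_h^2)$. This recovers the James–Stein solution of [13].

*One missing block.* With $M=1000$ columns and $l=20$ incomplete rows, (17) is nonnegative exactly when at least $151$ columns are complete. With $150$ complete columns, some data have a spurious local minimum.

*Constant dropout.* Suppose that $s\ge1$ columns drop out after each row, and that $n_L\ge L+s$. Put $\nu_{L+1}=n_L-s$, so that the $\nu_i$ form an arithmetic progression. Then $\nu_2>s(L-1)$ and $\nu_{L+1}\ge L$, and

$$\sum_{i=2}^L\frac1{N_i\nu_i}\le\sum_{i=2}^L\frac1{\nu_i\nu_{i+1}}=\frac{L-1}{\nu_2\nu_{L+1}}<\frac1{\nu_2+s}=\frac1{N_1}.$$

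For instance, a $50\times550$ matrix with $s=10$ has about 45% of its entries missing, and has no spurious local minimum for any data.

## 7 Discussion and Conclusion

For monotone patterns, a single inequality between observation counts decides whether flat-prior VBMF can have spurious local minima. For one missing block, the same inequality separates polynomial-time approximation from NP-hardness.

The proof explains the form of this inequality. The logarithmic terms that produce James–Stein shrinkage, called *model-induced regularization* in [13], supply an amount $1/N_1$ of curvature, measured by the parameter of $\mathcal L$ in (8)–(10). Each later row can adapt its posterior covariance to the data, and this uses up $1/(N_i(N_i-1))$. Condition (1) says that the curvature is not exhausted. When it is exhausted, a component can be stable both when pruned and when active. The data can then couple many such binary choices, which is the source of the hardness in Theorem 7.

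The results have limits. We give an algorithm and a certificate rather than a closed form, and we have not optimized or tested the running time. The noise variance is given, and $H$ must not restrict the rank. A finite spherical prior adds $c^{-2}\sum_i(\|b_i\|^2+\operatorname{tr}\Sigma_i)$ to (2). Our solution is optimal for that problem up to the value of this term, but we make no claim about its local minima. Finite spherical priors and empirical VB remain open.
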